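# EXTENSIONS OF CONVEX VECTOR FUNCTIONS AND SOME APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbb R^m$ be ordered by a closed, convex and pointed cone $C$ with nonempty interior, and normed by an order unit $e$. We ask whether a Lipschitz convex vector function on a convex subset of an $n$-dimensional normed space has a convex extension whose recession map is everywhere defined, that is, a Lipschitz convex extension. It always has one, with Lipschitz constant at most $n$ times the original. For simplicial cones no loss is needed. Our main result is that for every other cone the loss can be as large as $c\sqrt n$, whatever the norm of the domain, and as large as $cn$ for the maximum norm. Here $c>0$ depends only on $C$ and $e$. It follows that, in any infinite-dimensional Banach space, all Lipschitz convex vector functions on compact convex sets have continuous convex extensions if and only if $C$ is simplicial. An application to vector optimization problems with a set constraint is given.

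2020 *Mathematics Subject Classification.* 26B25, 46A40, 52A41, 90C29.

*Key words and phrases.* Convex vector function, Lipschitz extension, recession map, simplicial cone, vector optimization problem.

## 1. Introduction

Convex vector functions share much of the regularity of scalar convex functions. Tinh and Kim ([16]) studied them up to the boundary of their domains and, through recession maps, at infinity. They expressed the recession map as a supremum of increments and pointed out that this supremum is in general set-valued. It is natural to ask what happens beyond the boundary. Can a Lipschitz convex vector function be continued convexly to the whole space, and how large must the recession map of the continuation be?

For scalar functions, an infimal convolution gives a convex extension with the same Lipschitz constant ([6], [18]). The same method works when the order is a lattice. For other cones, such as the cone of positive semidefinite matrices, the required infimum may not exist. The Hahn–Banach theorem with an exact vector majorant is known to require the least upper bound property ([2]). This says nothing about extension up to a constant factor, since linear maps into $\mathbb R^m$ extend coordinatewise with a loss independent of the domain.

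The closest work we know is that of Veselý and Zajíček ([17]), who extend delta-convex mappings by a radial retraction. They do not prescribe the control function of the extension on the original set, whereas cone-convexity imposes a requirement of this kind. Radial extensions of scalar convex functions, with constants depending on the shape of the set, appear in ([11], Section 3.7). Related extension problems for quasiconvex functions and for order-preserving Lipschitz maps are treated in ([7], [9]). We have not found the problem for a fixed non-lattice cone in the literature.

The purpose of this paper is to answer the question for closed, convex and pointed cones $C\subset\mathbb R^m$ with nonempty interior. Let $\Lambda(X,C)$ be the best factor by which Lipschitz constants must be allowed to grow when convex vector functions are extended from convex subsets of an $n$-dimensional normed space $X$. With an order unit norm on $\mathbb R^m$, this factor is $1$ if $C$ is simplicial. For every other cone we prove
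$$c\sqrt n\le\Lambda(X,C)\le n,\qquad cn\le\Lambda(\ell_\infty^n,C)\le n,$$
where $c>0$ depends only on $C$ and the order unit. Thus the worst loss over all norms has exact order $n$, already for symmetric $2\times2$ matrices. In an infinite-dimensional Banach space even a continuous convex extension may fail to exist. We do not determine the exact order of $\Lambda(X,C)$ for Euclidean $X$.

The upper estimate is a short application of the functional Steiner point of Sellke ([15]), which builds on ([4], [13]). The main work lies in the lower estimate. As in the lower bound of Friedman and Linial for convex body chasing ([8]), we force a unit loss in many coordinates in succession. The new difficulty is to do so with one function of bounded Lipschitz constant and with values in a fixed space $\mathbb R^m$. We achieve this by alternating between two decompositions of one positive functional. Finding a common configuration in all non-simplicial cones is in the spirit of ([1]), although the configuration used here is a different, elementary one.

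Section 2 collects notation and known results. In Section 3 we construct extensions. Section 4 contains the functions which are hard to extend. From these we derive in Section 5 the lower estimates and the characterizations of simplicial cones. The last section applies the results to vector optimization.

## 2. Preliminaries

Throughout, $C\subset\mathbb R^m$ is a closed, convex and pointed cone, and $e\in\operatorname{int}C$ is fixed. We write $v\preceq w$ if $w-v\in C$. The set
$$\Sigma:=\{\xi\in\mathcal L(\mathbb R^m,\mathbb R):\ \xi\ge0\text{ on }C,\ \xi(e)=1\}$$
is compact and convex, and it spans the dual space. One has $v\in C$ if and only if $\xi(v)\ge0$ for all $\xi\in\Sigma$. We give $\mathbb R^m$ the order unit norm
$$\|v\|_e:=\max_{\xi\in\Sigma}|\xi(v)|=\min\{t\ge0:\ -te\preceq v\preceq te\}.$$
The Euclidean norm and the maximum norm of a coordinate vector are denoted by $|\cdot|$ and $|\cdot|_\infty$.

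The cone $C$ is called *simplicial* if it is generated by a basis of $\mathbb R^m$. Equivalently, $\Sigma$ is the convex hull of a basis of the dual space. These are exactly the cones whose order is a lattice.

Let $D$ be a nonempty convex subset of a real normed space $X\ne\{0\}$. A function $f:D\to\mathbb R^m$ is *convex* if
$$f((1-t)x+tx')\preceq(1-t)f(x)+tf(x'),\qquad\forall x,x'\in D,\ t\in[0,1].$$
This holds if and only if $\xi f$ is convex for every $\xi\in\Sigma$. The Lipschitz constant of $f$ with respect to $\|\cdot\|$ and $\|\cdot\|_e$ is denoted by $\operatorname{Lip}f\in[0,+\infty]$.

**Definition 2.1.** The *extension constant* $\Lambda(X,C)$ is the infimum of the numbers $\lambda$ with the following property: every Lipschitz convex function $f:D\to\mathbb R^m$ on a nonempty convex set $D\subset X$ has a convex extension $F:X\to\mathbb R^m$ with $\operatorname{Lip}F\le\lambda\operatorname{Lip}f$.

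Now let $X=\mathbb R^n$, and let $f$ be convex and closed, that is, let $\operatorname{epi}f=\{(x,v):x\in D,\ f(x)\preceq v\}$ be closed and convex. The recession map $f_\infty$ assigns to $u$ the set of minimal elements of $\{v:(u,v)\in(\operatorname{epi}f)_\infty\}$, where $A_\infty$ denotes the recession cone of $A$. One puts $\operatorname{Rec}(f):=\{u:f_\infty(u)\cap(-C)\neq\emptyset\}$.

**Lemma 2.2** ([16], Lemma 5.1 and Propositions 2.5, 5.4, 5.7, 5.11)**.** *Let $f:D\subset\mathbb R^n\to\mathbb R^m$ be closed and convex, and let $x_0\in D$.*

(i) *A vector $u\in D_\infty$ belongs to $\operatorname{dom}f_\infty$ if and only if $\{f(x+u)-f(x):x\in D\}$ is bounded from above. In this case $f_\infty(u)$ is a single point and is an upper bound of this set. It is the least upper bound, and a limit, of the quotients $(f(x_0+\lambda u)-f(x_0))/\lambda$, $\lambda>0$.*

(ii) *The map $f_\infty$ is convex and positively homogeneous.*

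(iii) *$\operatorname{Rec}(f)=\{0\}$ if and only if the level set $\{x\in D:f(x)\preceq f(x_0)\}$ is compact.*

A convex function on the whole of $\mathbb R^n$ is continuous, hence closed. Its recession map measures its Lipschitz constant.

**Lemma 2.3.** *A convex function $F:\mathbb R^n\to\mathbb R^m$ is Lipschitz if and only if $\operatorname{dom}F_\infty=\mathbb R^n$. In this case*
$$\operatorname{Lip}F=\max_{\|u\|\le1}\|F_\infty(u)\|_e .$$

*Proof.* If $F$ is Lipschitz, then $F(x+u)-F(x)\preceq(\operatorname{Lip}F)\|u\|e$ for all $x,u$. By Lemma 2.2, $F_\infty(u)$ exists and has norm at most $(\operatorname{Lip}F)\|u\|$. Conversely, if $\operatorname{dom}F_\infty=\mathbb R^n$, then $F_\infty$ is continuous and
$$-F_\infty(-u)\preceq F(x+u)-F(x)\preceq F_\infty(u).$$
By homogeneity this gives the opposite estimate. □

We shall also use the proportional Dvoretzky–Rogers factorization.

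**Lemma 2.4** ([3]; see also [10])**.** *There is an absolute constant $\gamma$ such that, for every $n$-dimensional normed space $X$ and every $1\le k\le n/2$, there are $u_1,\dots,u_k\in X$ with*
$$|y|_\infty\le\Big\|\sum_{i=1}^ky_iu_i\Big\|\le\gamma|y|,\qquad\forall y\in\mathbb R^k .$$

## 3. Extensions

For simplicial cones the scalar theorem suffices.

**Proposition 3.1.** *Assume that $C$ is simplicial. Then every Lipschitz convex function $f:D\to\mathbb R^m$ on a convex subset of a normed space $X$ has a convex extension to $X$ with the same Lipschitz constant.*

*Proof.* Let $\Sigma=\operatorname{co}\{\xi_1,\dots,\xi_m\}$, where the $\xi_j$ form a basis. Define $F$ by
$$\xi_jF(x):=\inf_{y\in D}\{\xi_jf(y)+(\operatorname{Lip}f)\|x-y\|\},\qquad j=1,\dots,m.$$
Each $\xi_jF$ is a convex extension of $\xi_jf$ with Lipschitz constant at most $\operatorname{Lip}f$. Since $\|v\|_e=\max_j|\xi_j(v)|$, the result follows. □

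For arbitrary cones we have the following.

**Theorem 3.2.** *Let $X$ be an $n$-dimensional normed space. Every Lipschitz convex function $f:D\to\mathbb R^m$ on a convex set $D\subset X$ has a convex extension $F:X\to\mathbb R^m$ with $\operatorname{Lip}F\le n\operatorname{Lip}f$.*

The proof uses a retraction onto $D$ whose failure to be affine is controlled, in the sense of ([17]), by a function vanishing on $D$. Up to a limiting procedure, $r(x)$ below is the functional Steiner point ([15]) of the function $\|x-\cdot\|$ restricted to $D$.

**Lemma 3.3.** *Let $D$ be a nonempty, closed and convex subset of an $n$-dimensional normed space $X$. There are maps $r:X\to D$ and $g:X\to[0,+\infty)$ such that*

(i) *$r(x)=x$ and $g(x)=0$ for all $x\in D$;*

(ii) *$\langle a,r(\cdot)\rangle+g$ is convex for every $a$ in the dual unit ball $B$;*

(iii) *$\|r(x)-r(x')\|+|g(x)-g(x')|\le n\|x-x'\|$ for all $x,x'\in X$.*

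*Proof.* Identify $X$ and its dual with $\mathbb R^n$. Let $N(u)$ be the Euclidean outer unit normal of $B$, defined for almost every $u\in\partial B$, and let $dS$ be surface measure. Put
$$\nu:=\frac{N}{\|N\|},\qquad d\mu:=\frac{\|N\|\,dS}{\operatorname{vol}B}.$$
For a function $\varphi$ which is Lipschitz near $B$, the divergence theorem gives
$$\frac1{\operatorname{vol}B}\int_B\nabla\varphi(u)\,du=\int_{\partial B}\varphi\,\nu\,d\mu. \tag{3.1}$$
Since $\|N(u)\|=\langle u,N(u)\rangle$, the measure $\mu$ has total mass $n$. By symmetry and by (3.1), for every $h\in X$,
$$\int\nu\,d\mu=0,\qquad\int\langle u,h\rangle\,d\mu=0,\qquad\int\langle u,h\rangle\,\nu\,d\mu=h. \tag{3.2}$$

Fix $\beta>1$. For $x\in X$ and $u\in\operatorname{int}(\beta B)$, set
$$\psi(x,u):=\min_{y\in D}\{\beta\|x-y\|+\langle u,y-x\rangle\}.$$
The minimum exists by coercivity. The function $\psi$ is nonnegative, vanishes for $x\in D$, and is convex in $x$ and concave in $u$. Moreover,
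$$\psi(x+h,u)-\psi(x,u)\le\beta\|h\|-\langle u,h\rangle. \tag{3.3}$$
Define
$$r(x):=x+\int\psi(x,u)\nu(u)\,d\mu(u),\qquad g(x):=\int\psi(x,u)\,d\mu(u).$$
Wherever $\psi(x,\cdot)$ is differentiable, its gradient is $y-x$ for a minimizer $y\in D$. So by (3.1), $r(x)$ is an average of points of $D$, and therefore $r(x)\in D$. Property (i) is clear.

For $a\in B$ we have
$$\langle a,r(x)\rangle+g(x)=\langle a,x\rangle+\int(1+\langle a,\nu\rangle)\psi(x,u)\,d\mu,$$
and the weight $1+\langle a,\nu\rangle$ is nonnegative. This proves (ii). By (3.2) and (3.3), the increment of this function from $x$ to $x+h$ is at most
$$\langle a,h\rangle+\int(1+\langle a,\nu\rangle)(\beta\|h\|-\langle u,h\rangle)\,d\mu=\beta n\|h\|.$$
Taking the maximum over $a$, and then exchanging $x$ and $x+h$, we obtain (iii) with $\beta n$ in place of $n$.

Finally let $\beta\downarrow1$. By the Arzelà–Ascoli theorem, the pairs $(r,g)$ converge pointwise along a sequence. The limit has all the required properties. □

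*Proof of Theorem 3.2.* Extending $f$ by continuity, we may assume that $D$ is closed. Put $L:=\operatorname{Lip}f$ and
$$F(x):=f(r(x))+Lg(x)e. \tag{3.4}$$
By Lemma 3.3, $F$ extends $f$ and $\operatorname{Lip}F\le nL$. Let $x=(1-t)x_0+tx_1$ with $t\in[0,1]$, and put
$$\bar r:=(1-t)r(x_0)+tr(x_1)\in D,\qquad\bar g:=(1-t)g(x_0)+tg(x_1).$$
Property (ii) gives $\|r(x)-\bar r\|\le\bar g-g(x)$. Hence
$$F(x)\preceq f(\bar r)+L\|r(x)-\bar r\|e+Lg(x)e\preceq f(\bar r)+L\bar ge\preceq(1-t)F(x_0)+tF(x_1).$$
Thus $F$ is convex. □

## 4. Obstructions

In this section $C$ is assumed not to be simplicial. We write the points of $\mathbb R^d\times\mathbb R^k$ as $(p,y)$ and put $Q:=\{(0,y):|y|_\infty\le1\}$.

**Proposition 4.1.** *There is a constant $A$, depending only on $C$ and $e$, with the following property. For every integer $k\ge1$ there are an integer $d\le(m+1)k$, a polytope $D\subset\mathbb R^d\times\mathbb R^k$ containing $0$, a number $K$ and a convex function $f:D\to\mathbb R^m$ such that*

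(i) *$\|f(p,y)-f(p',y')\|_e\le K|p-p'|+A|y-y'|_\infty$ on $D$;*

(ii) *every convex extension $F:D+Q\to\mathbb R^m$ of $f$ satisfies*
$$\Delta:=\sup_{x\in D,\ q\in Q}\|F(x+q)-F(x)\|_e\ge\frac{k-3}3 .$$

The constant $K$ may depend on $k$. This will be harmless, because the variable $p$ can be rescaled. The failure of simpliciality enters only through the next lemma.

**Lemma 4.2.** *There are disjoint index sets $J_1,J_2$, each with at least $2$ and at most $m-1$ elements, and for $j\in J_1\cup J_2$ there are $\xi_j\in\Sigma$, $\alpha_j>0$ and $w_j\in C$, with the following properties.*

(i) *$\sum_{j\in J_1}\alpha_j=\sum_{j\in J_2}\alpha_j=1$ and $\zeta:=\sum_{j\in J_1}\alpha_j\xi_j=\sum_{j\in J_2}\alpha_j\xi_j$.*

(ii) *For $\xi\in\Sigma$, one has $\xi(w_j)=0$ if and only if $\xi=\xi_j$.*

(iii) *For $i=1,2$ there are $j(i)\in J_i$ and $v_i\in\mathbb R^m$ such that*
$$\alpha_{j(i)}\xi_{j(i)}(v_i)=-\tfrac12,\qquad\xi_j(v_i)=0\quad\forall j\in J_{3-i}.$$
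*In particular, $\zeta(v_1)=\zeta(v_2)=0$.*

*Proof.* By Straszewicz's theorem ([14], Section 18), $\Sigma$ is the closed convex hull of its exposed points. If these were linearly independent, they would form a basis and $C$ would be simplicial. So there is a minimal linearly dependent family $(\xi_j)$ of exposed points. It has at most $m+1$ members and satisfies a linear relation with no zero coefficient.

Evaluating the relation at $e$ shows that its coefficients have sum zero. Separating them by sign and normalizing gives (i). Neither side consists of a single term, since exposed points are extreme. Hence $2\le|J_i|\le m-1$.

Every affine function on the hyperplane $\{\xi:\xi(e)=1\}$ has the form $\xi\mapsto\xi(w)$. Choose one which vanishes at $\xi_j$ and is positive on the rest of $\Sigma$. The corresponding vector $w_j$ lies in $C$ and satisfies (ii).

Finally, choose any $j(i)\in J_i$. By minimality, the functionals indexed by $J_{3-i}\cup\{j(i)\}$ are linearly independent. This gives $v_i$. □

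*Proof of Proposition 4.1.* Extend $J_i$, $j(i)$ and $v_i$ to all positive integers $i$ with period $2$. We write $l\not\equiv i$ when $l$ and $i$ have different parity. Put $V:=\max\{\|v_1\|_e,\|v_2\|_e\}$.

*Step 1. The function.* A point $x$ consists of $k$ blocks
$$x_i=(z_i,s_i,y_i,t_i)\in\mathbb R^3\times\mathbb R^{J_i},\qquad i=1,\dots,k.$$
We put $y=(y_1,\dots,y_k)$ and collect all other coordinates in $p$. Thus $p$ has at most $(m+1)k$ coordinates. Let $D$ be the polytope defined by
$$|s_i|\le z_i,\qquad|y_i|\le z_i,\qquad z_i\le k,\qquad|t_{ij}|\le2k\qquad(1\le i\le k,\ j\in J_i).$$
On $D$ define
$$h_i:=\frac{s_iy_i}{z_i},\qquad b_i:=\frac{y_i^2-z_i^2}{kz_i}+kV^2\,\frac{s_i^2-z_i^2}{z_i},$$
with both equal to $0$ when $z_i=0$. These functions are continuous on $D$. They are smooth, with bounded first derivatives, on $\operatorname{int}D$. Next put
$$\theta_i:=\frac12\Big(1+\prod_{j\in J_i}\sin\frac{\pi t_{ij}}2\Big),\qquad\theta_{k+1}:=1,\qquad\chi_i:=\theta_{i+1}\prod_{l<i,\ l\not\equiv i}(1-\theta_l).$$
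The function $\chi_i$ depends only on the $t_l$ with $l\not\equiv i$, and $0\le\chi_i\le1$.

If $\Pi_i$ denotes the product in the definition of $\chi_i$, then $\chi_i=\Pi_i-\Pi_i(1-\theta_{i+1})$, and the last term is $\Pi_{i+2}$ when $i+2\le k$. So the sum of the $\chi_i$ over either parity telescopes, and
$$\sum_{i=1}^k\chi_i\le2. \tag{4.1}$$
Choose $0<\eta\le k^{-2}$ such that $\eta|x|^2\le1$ on $D$. For a number $M>0$ to be fixed in Step 2, let
$$f(x):=\sum_{i=1}^k\chi_ih_i\,v_i+\Big(\sum_{i=1}^kb_i+\eta|x|^2\Big)e+M\sum_{i=1}^k\sum_{j\in J_i}(t_{ij}^2-1)\,w_j. \tag{4.2}$$

*Step 2. Convexity.* Let $\xi\in\Sigma$ and $x\in\operatorname{int}D$. Let $\dot x$ be a direction with $|\dot x|=1$ and blocks $(\dot z_i,\dot s_i,\dot y_i,\dot t_i)$. Derivatives at $x$ in this direction are denoted by primes. Put
$$S_i:=\dot s_i-\frac{s_i}{z_i}\dot z_i,\qquad Y_i:=\dot y_i-\frac{y_i}{z_i}\dot z_i .$$
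Then $h_i''=2S_iY_i/z_i$ and $b_i''=2(Y_i^2/k+kV^2S_i^2)/z_i$. Therefore
$$\begin{aligned}(\xi f)''={}&\sum_i\frac2{z_i}\Big(\chi_i\xi(v_i)S_iY_i+\frac{Y_i^2}k+kV^2S_i^2\Big)\\&+\sum_i\xi(v_i)\big(2\chi_i'h_i'+h_i\chi_i''\big)+2\eta+2MR(\xi,\dot x),\end{aligned} \tag{4.3}$$
where
$$R(\xi,\dot x):=\sum_{l}\sum_{j\in J_l}\xi(w_j)\,\dot t_{lj}^{\,2}\ge0.$$
The first sum in (4.3) is nonnegative, because $|\chi_i\xi(v_i)|\le V$.

The functions $h_i$, their first derivatives, and the first two derivatives of $\chi_i$ are bounded on $\operatorname{int}D$. Hence the absolute value of the second sum is at most
$$E(\xi,\dot x):=K_1\sum_i|\xi(v_i)|\Big(\sum_{l\not\equiv i}|\dot t_l|^2\Big)^{1/2},$$
with $K_1$ independent of $x$, $\xi$, $\dot x$ and $M$.

We claim that $E=0$ whenever $R=0$. Indeed, suppose that $R(\xi,\dot x)=0$ and that $\dot t_{lj}\ne0$ for some $l\not\equiv i$. Then $\xi(w_j)=0$, so $\xi=\xi_j$ by Lemma 4.2(ii), and $\xi(v_i)=0$ by Lemma 4.2(iii). Thus every term of $E$ vanishes.

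Both $E$ and $R$ are continuous on the compact set $\Sigma\times\{|\dot x|=1\}$. By the claim, $R$ is bounded away from zero on the compact subset where $E\ge2\eta$. We can therefore fix $M$ so large that $E\le2\eta+2MR$ everywhere. Then $(\xi f)''\ge0$. So $f$ is convex on $\operatorname{int}D$ and, by continuity, on $D$.

*Step 3. Proof of (i).* On $\operatorname{int}D$,
$$\frac{\partial f}{\partial y_i}=\chi_i\frac{s_i}{z_i}v_i+\Big(\frac{2y_i}{kz_i}+2\eta y_i\Big)e.$$
By (4.1),
$$\sum_i\Big\|\frac{\partial f}{\partial y_i}\Big\|_e\le2V+2+2\eta k^2\le2V+4=:A.$$
The remaining partial derivatives are bounded. Integration along segments and continuity give (i).

*Step 4. Proof of (ii).* Let $F$ be a convex extension of $f$ to $D+Q$. We may assume that $\Delta<\infty$.

Call a sign vector $t\in\{-1,1\}^{J_i}$ *even* if the product of its entries is $1$, and *odd* otherwise. Write $\tau(t)$ for its entry with index $j(i)$. Note that $\theta_i=1$ at even vectors and $\theta_i=0$ at odd vectors.

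For $0\le i\le k$, let $T_i$ be the finite set of points $x$ whose blocks have the form
$$\begin{aligned}x_l&=(0,0,\tau(t_l),t_l),&&t_l\text{ odd},&&\text{for }l\le i,\\ x_l&=(1,\tau(t_l),0,t_l),&&t_l\text{ even},&&\text{for }l>i.\end{aligned}$$
For $x\in T_i$, let $\bar x$ be the point obtained by replacing $y$ with $0$. Then $\bar x\in D$ and $x-\bar x\in Q$. Let $m_i$ be the average of $\zeta F$ over $T_i$.

Fix $i\ge1$, $x\in T_i$ and $j\in J_i$, and write $x_i=(0,0,\tau(t),t)$. Let $t^*$ be the even vector obtained from $t$ by changing the sign of its $j$-th entry. Let $x^j\in T_{i-1}$ be obtained from $x$ by replacing the $i$-th block with $(1,\tau(t^*),0,t^*)$. For fixed $j$, the map $x\mapsto x^j$ is a bijection of $T_i$ onto $T_{i-1}$.

The only nonzero block of $u:=x^j-x$ is the $i$-th. The point $\bar x+ku$ has $i$-th block
$$\big(k,\ k\tau(t^*),\ -k\tau(t),\ t+k(t^*-t)\big),$$
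so it belongs to $D$. We compare the terms of (4.2) at $\bar x$ and at $\bar x+ku$.

- At both points $\chi_i=1$, and $h_l=0$ for $l\ne i$.
- The value of $h_i$ changes from $0$ to $k\varepsilon_j$, where $\varepsilon_j:=-\tau(t)\tau(t^*)$. Thus $\varepsilon_j=1$ if $j=j(i)$, and $\varepsilon_j=-1$ otherwise.
- Each $b_l$ has the same value at both points; for $l=i$ this value is $0$.
- The term $\eta|\cdot|^2$ changes by at most $1$.
- The last sum changes by a multiple of $w_j$, which $\xi_j$ annihilates.

Consequently
$$\xi_jf(\bar x+ku)-\xi_jf(\bar x)\le k\varepsilon_j\xi_j(v_i)+1.$$
The points $x$ and $x+ku$ differ from $\bar x$ and $\bar x+ku$ by the vector $x-\bar x\in Q$. The convexity of $\xi_jF$ on the segment from $x$ to $x+ku$ therefore gives
$$\xi_jF(x^j)-\xi_jF(x)\le\frac{\xi_jF(x+ku)-\xi_jF(x)}k\le\varepsilon_j\xi_j(v_i)+\frac{1+2\Delta}k. \tag{4.4}$$
By Lemma 4.2,
$$\sum_{j\in J_i}\alpha_j\varepsilon_j\xi_j(v_i)=2\alpha_{j(i)}\xi_{j(i)}(v_i)-\zeta(v_i)=-1.$$
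Average (4.4) over $x\in T_i$, multiply by $\alpha_j$, and sum over $j\in J_i$. Since $\sum_{j\in J_i}\alpha_j\xi_j=\zeta$ for both parities of $i$, we obtain
$$m_{i-1}-m_i\le-1+\frac{1+2\Delta}k,\qquad i=1,\dots,k.$$
Adding these inequalities gives
$$m_k-m_0\ge k-1-2\Delta. \tag{4.5}$$

On $T_0\subset D$ we have $h_l=0$, $b_l=-1/k$ and $t_{lj}^2=1$. Hence $m_0\ge-1$. For $x\in T_k$ we have $f(\bar x)=\eta|\bar x|^2e$, so $m_k\le1+\Delta$. Together with (4.5), these bounds give $3\Delta\ge k-3$. □

We now transfer this example to normed spaces.

**Corollary 4.3.** *Let $X$ be a finite-dimensional normed space with $\dim X\ge(m+2)k$. Assume that $u_1,\dots,u_k\in X$ and $\delta>0$ satisfy*
$$|y|_\infty\le\Big\|\sum_iy_iu_i\Big\|\le\delta|y|_\infty,\qquad\forall y\in\mathbb R^k.$$
*Then there are a polytope $D'\subset X$ containing $0$ and a convex function $f':D'\to\mathbb R^m$ with $\operatorname{Lip}f'\le1$ such that every convex extension $F'$ of $f'$ to $\{x:\operatorname{dist}(x,D')\le\delta\}$ satisfies*
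$$\operatorname{Lip}F'\ge\frac{k-3}{3(A+1)\delta}.$$

*Proof.* Take $d,D,K,f$ from Proposition 4.1. By the Hahn–Banach theorem there are functionals $\varphi_1,\dots,\varphi_k$ of norm at most $1$ which are biorthogonal to the $u_i$. Their common kernel has dimension at least $d$. Choose an injective linear map $S$ from $\mathbb R^d$ into this kernel, scaled so that $\|Sp\|\ge(1+\delta)K|p|$. Put
$$T(p,y):=Sp+\sum_iy_iu_i.$$
Applying the $\varphi_i$ gives $|y|_\infty\le\|T(p,y)\|$. It follows that $\|Sp\|\le(1+\delta)\|T(p,y)\|$. So $T$ is injective and
$$K|p|+A|y|_\infty\le(A+1)\|T(p,y)\|.$$
Hence $f':=(A+1)^{-1}f\circ T^{-1}$ is convex on $D':=T(D)$, and $\operatorname{Lip}f'\le1$.

If $F'$ is an extension as in the statement, then $(A+1)F'\circ T$ is a convex extension of $f$ to $D+Q$. It satisfies $\Delta\le(A+1)\delta\operatorname{Lip}F'$. Proposition 4.1(ii) completes the proof. □

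**Example 4.4.** Let $C$ be the cone of positive semidefinite $2\times2$ matrices and let $e=I$, so that $\|\cdot\|_e$ is the operator norm. Put
$$a_1=(1,0),\quad a_2=(0,1),\quad a_3=\tfrac1{\sqrt2}(1,1),\quad a_4=\tfrac1{\sqrt2}(1,-1).$$
Lemma 4.2 holds with $J_1=\{1,2\}$, $J_2=\{3,4\}$, $j(1)=1$, $j(2)=3$ and
$$\xi_j(v)=\langle va_j,a_j\rangle,\quad\alpha_j=\tfrac12,\quad w_j=I-a_ja_j^{T},\quad v_1=\begin{pmatrix}-1&0\\0&1\end{pmatrix},\quad v_2=\begin{pmatrix}0&-1\\-1&0\end{pmatrix}.$$
Here $V=1$ and $A=6$. Applying Corollary 4.3 to coordinate vectors, we get
$$\Lambda(\ell_2^{5k},C)\ge\frac{k-3}{21\sqrt k},\qquad\Lambda(\ell_\infty^{5k},C)\ge\frac{k-3}{21}.$$

## 5. Characterizations

**Theorem 5.1.** *Assume that $C$ is not simplicial. There is $c>0$, depending only on $C$ and $e$, with the following property. In every $n$-dimensional normed space $X$ there are a polytope $D$ and a convex function $f:D\to\mathbb R^m$ with $\operatorname{Lip}f\le1$ such that every convex extension $F:X\to\mathbb R^m$ of $f$ satisfies*
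$$\operatorname{Lip}F\ge c\sqrt n .$$
*For $X=\ell_p^n$, $2\le p\le\infty$, the bound $c\sqrt n$ can be replaced by $cn^{1-1/p}$. Consequently*
$$c\sqrt n\le\Lambda(X,C)\le n,\qquad cn\le\Lambda(\ell_\infty^n,C)\le n.$$

*Proof.* If $n<6(m+2)$, take a linear map of norm $1$ on a polytope with nonempty interior. Its extensions have Lipschitz constant at least $1$, which suffices when $c\le1/(6(m+2))$.

Otherwise put $k:=\lfloor n/(m+2)\rfloor$. Then $k\ge6$ and $n/(2(m+2))\le k\le n/2$. By Lemma 2.4, Corollary 4.3 applies with $\delta=\gamma\sqrt k$ and gives
$$\operatorname{Lip}F\ge\frac{\sqrt k}{6(A+1)\gamma}.$$
In $\ell_p^n$ it applies to $k$ coordinate vectors with $\delta=k^{1/p}$ and gives
$$\operatorname{Lip}F\ge\frac{k^{1-1/p}}{6(A+1)}.$$
The upper estimates follow from Theorem 3.2. □

By Lemma 2.3, Theorem 5.1 also answers the question about recession maps. For every convex extension $F$ of the function in the theorem, there is a unit vector $u$ such that either $F_\infty(u)$ is empty or $\|F_\infty(u)\|_e\ge c\sqrt n$.

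Proposition 3.1 and Theorem 5.1 yield the following dichotomy.

**Corollary 5.2.** *Let $X_n$, $n\ge1$, be any normed spaces with $\dim X_n=n$. The following are equivalent:*

(i) *$C$ is simplicial;*

(ii) *$\Lambda(X_n,C)=1$ for all $n$;*

(iii) *$\liminf_{n\to\infty}\Lambda(X_n,C)/\sqrt n=0$.*

The theorem also has a consequence for scalar functions.

**Example 5.3.** Order the three-dimensional space $\{v\in\mathbb R^4:v_1+v_2=v_3+v_4\}$ coordinatewise and take $e=(1,1,1,1)$. The cone has four extreme rays, so it is not simplicial, and $\|\cdot\|_e$ is the maximum norm.

By Theorem 5.1, every $n$-dimensional normed space contains a polytope carrying four $1$-Lipschitz convex real functions with
$$f_1+f_2=f_3+f_4,$$
such that any four convex extensions satisfying the same identity include one with Lipschitz constant at least $c\sqrt n$. Here $c$ is an absolute constant. Each $f_i$ separately extends with no loss.

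In particular, any rule which extends the $1$-Lipschitz convex real functions on this polytope convexly, and commutes with taking midpoints, loses a factor of at least $c\sqrt n$. On $\ell_\infty^n$ the polytope can be chosen so that the loss is at least $cn$. The rule $f\mapsto f\circ r+g$ commutes with midpoints and loses at most $n$.

In infinite dimensions the loss turns into nonexistence.

**Theorem 5.4.** *Let $X$ be an infinite-dimensional Banach space. The following are equivalent:*

(i) *$C$ is simplicial;*

(ii) *every Lipschitz convex function from a convex subset of $X$ to $\mathbb R^m$ has a convex extension to $X$ with the same Lipschitz constant;*

(iii) *every Lipschitz convex function from a compact convex set $D\subset X$ to $\mathbb R^m$ has a continuous convex extension to some open convex set containing $D$.*

*Proof.* The implication (i)⇒(ii) is Proposition 3.1, and (ii)⇒(iii) is clear. Suppose that $C$ is not simplicial. We show that (iii) fails.

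The space $X$ contains a basic sequence ([12], Theorem 1.a.5). Let $X_0$ be its closed linear span. Split the sequence into consecutive finite blocks spanning subspaces $X_1,X_2,\dots$. The natural projections $P_j:X_0\to X_j$ are uniformly bounded.

By Lemma 2.4 and Corollary 4.3, the blocks can be taken so long that each $X_j$ contains a polytope $D_j\ni0$ and a bounded convex set $U_j\supset D_j$ with the following property. There is a convex function $f_j:D_j\to\mathbb R^m$ with $\operatorname{Lip}f_j\le1$, all of whose convex extensions to $U_j$ have Lipschitz constant at least $4^j$.

Subtracting a constant, we may assume that $f_j(0)=0$. Replacing $f_j$ by $\varepsilon f_j(\cdot/\varepsilon)$ and scaling the two sets accordingly, we may also assume that $U_j$ lies in the ball of radius $2^{-j}$ about $0$. Put
$$D:=\Big\{\sum_{j=1}^\infty x_j:\ x_j\in D_j\Big\},\qquad f(x):=\sum_{j=1}^\infty2^{-j}f_j(P_jx).$$
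The set $D$ is convex. It is compact, being a continuous image of $\prod_jD_j$. The function $f$ is convex and Lipschitz, and $f=2^{-j}f_j$ on $D_j$.

Suppose that $F$ is a continuous convex extension of $f$ to an open convex set. Continuous convex real functions are locally Lipschitz, and $\Sigma$ contains a basis of the dual of $\mathbb R^m$. Hence $F$ is Lipschitz on some ball about $0$. This ball contains $U_j$ for all large $j$. However, the Lipschitz constant of $F$ on $U_j$ is at least $2^{-j}4^j=2^j$, a contradiction. □

## 6. Applications

Let $\mathbb R^n$ carry any norm, let $D\subset\mathbb R^n$ be nonempty, closed and convex, and let $f:D\to\mathbb R^m$ be convex with $L:=\operatorname{Lip}f<\infty$. Consider the problem
$$\operatorname{Min}f(x)\quad\text{s.t. }x\in D. \tag{VP}$$
A point $x^*\in D$ is an optimal solution if $x\in D$ and $f(x)\preceq f(x^*)$ imply $f(x)=f(x^*)$. By ([16], Theorem 6.2), an optimal solution exists when $\operatorname{Rec}(f)=\{0\}$.

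The extension (3.4) allows us to remove the constraint while keeping convexity, the solutions and this existence condition. It uses no values of $f$ outside $D$. For $\varepsilon>0$, put
$$G(x):=f(r(x))+\big(Lg(x)+\varepsilon\operatorname{dist}(x,D)\big)e,\qquad x\in\mathbb R^n.$$

**Theorem 6.1.** *Under these assumptions, $G$ is a convex extension of $f$ with $\operatorname{Lip}G\le nL+\varepsilon$. Moreover,*

(i) *$\operatorname{dom}G_\infty=\mathbb R^n$ and $G_\infty=f_\infty$ on $D_\infty$;*

(ii) *the problem of minimizing $G$ over $\mathbb R^n$ has the same optimal solutions as* (VP)*;*

(iii) *$\operatorname{Rec}(G)=\{0\}$ if and only if $\operatorname{Rec}(f)=\{0\}$.*

*Proof.* The first assertion follows from the proof of Theorem 3.2, since the distance function is convex and $1$-Lipschitz. Both $f$ and $G$ are closed. Part (i) follows from Lemma 2.3 and from Lemma 2.2(i) applied with $x_0\in D$. For the other parts we use
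$$f(r(x))+\varepsilon\operatorname{dist}(x,D)\,e\preceq G(x). \tag{6.1}$$

Let $x^*$ be optimal for $G$. Since $G(r(x^*))=f(r(x^*))\preceq G(x^*)$, equality holds. Then (6.1) gives $x^*\in D$, and $x^*$ solves (VP). Conversely, let $x^*$ solve (VP) and let $G(x)\preceq f(x^*)$. Then
$$f(r(x))\preceq G(x)\preceq f(x^*),$$
and optimality forces equality throughout. This proves (ii).

Fix $x_0\in D$. Let $H_f\subset H_G$ be the level sets of $f$ and $G$ at $f(x_0)$; both are closed. Suppose that $H_f$ is compact, and let $x\in H_G$. By (6.1), $r(x)\in H_f$ and
$$\varepsilon\operatorname{dist}(x,D)\le\max_{y\in H_f}\|f(x_0)-f(y)\|_e .$$
Lemma 3.3 gives $\|x-r(x)\|\le(n+1)\operatorname{dist}(x,D)$, so $H_G$ is bounded. Thus $H_f$ is compact if and only if $H_G$ is compact. Lemma 2.2(iii) now gives (iii). □

When $C$ is not simplicial, Theorem 5.1 shows that the order $n$ in Theorem 6.1 cannot be improved for the maximum norm, whichever convex extension is used. For the Euclidean norm our results place the optimal order between $\sqrt n$ and $n$, and its exact value remains open.

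## References

[1] G. Aubrun, L. Lami, C. Palazuelos and M. Plávala, *Entangleability of cones*, Geom. Funct. Anal. **31** (2021), 181–205.

[2] W. E. Bonnice and R. J. Silverman, *The Hahn–Banach theorem for finite dimensional spaces*, Trans. Amer. Math. Soc. **121** (1966), 210–222.

[3] J. Bourgain and S. J. Szarek, *The Banach–Mazur distance to the cube and the Dvoretzky–Rogers factorization*, Israel J. Math. **62** (1988), 169–180.

[4] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke, *Chasing nested convex bodies nearly optimally*, arXiv:1811.00999.

[5] S. Cobzaş, *Lipschitz properties of convex mappings*, arXiv:1609.07839.

[6] S. Cobzaş and C. Mustăţa, *Norm preserving extension of convex Lipschitz functions*, J. Approx. Theory **24** (1978), 236–244.

[7] C. A. De Bernardi and L. Veselý, *Extending quasiconvex functions from uniformly convex sets*, arXiv:2603.05206.

[8] J. Friedman and N. Linial, *On convex body chasing*, Discrete Comput. Geom. **9** (1993), 293–321.

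[9] E. Gargiulo and E. A. Ok, *Order-preserving extensions of Hadamard space-valued Lipschitz maps*, arXiv:2603.03549.

[10] A. A. Giannopoulos, *A proportional Dvoretzky–Rogers factorization result*, Proc. Amer. Math. Soc. **124** (1996), 233–241.

[11] T. Lattimore, *Bandit Convex Optimisation*, arXiv:2402.06535.

[12] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces I*, Springer, Berlin, 1977.

[13] K. Przesławski and D. Yost, *Continuity properties of selectors and Michael's theorem*, Michigan Math. J. **36** (1989), 113–134.

[14] R. T. Rockafellar, *Convex Analysis*, Princeton Univ. Press, Princeton, 1970.

[15] M. Sellke, *Chasing convex bodies optimally*, arXiv:1905.11968.

[16] P. N. Tinh and D. S. Kim, *Convex vector functions and some applications*, J. Nonlinear Convex Anal. **14** (2013), 139–161.

[17] L. Veselý and L. Zajíček, *On extensions of d.c. functions and convex functions*, J. Convex Anal. **17** (2010), 427–440.

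[18] M. Yan, *Extension of convex function*, arXiv:1207.0944.
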